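# Exact thresholds for variable selection by the LASSO with a convex loss, a Gaussian design and asymmetric or heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the solution path of an $\ell_1$-penalized convex loss contains the true signed model. The design is Gaussian with a well-conditioned covariance, the number $p\ge n$ of variables is polynomial in $n$, and $p_0=o(n)$ of them are significant. The losses include the expectile, quantile and Huber losses. Selection succeeds when an explicit margin stays positive. Under a mild non-degeneracy condition, it fails for all tuning parameters at once when the margin stays negative. This criterion needs no moment, symmetry or mutual independence of the errors. For independent covariates, coefficients bounded away from zero, $p_0\to\infty$ and i.i.d. errors with a bounded density and a moment of order greater than one, every quantile LASSO needs $\pi p_0\log p$ observations, whereas $2(1+(2\tau-1)^2)p_0\log p$ suffice for the expectile LASSO of level $\tau$. For equal coefficients and independent covariates, we also find the best threshold over bounded Lipschitz scores, and a stable limit for the selection probability of the expectile LASSO under power tails with infinite variance. Under finite variance, a similar gap between expectiles and quantiles holds for the adaptive LASSO with a sparse initial estimator.

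## 1. Introduction

When regression errors are asymmetric or heavy-tailed, the loss function is usually chosen by comparing asymptotic variances. This paper makes the comparison for a different purpose: finding the significant variables with as few observations as possible. The two comparisons can give opposite answers.

Consider the linear model
$$Y_i=\mathbf X_i^t\beta^0+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Let $\mathcal A=\{j:\beta^0_j\ne0\}$ and $p_0=|\mathcal A|$. Let $\rho:\mathbb R\to\mathbb R$ be a non-constant convex function that attains its minimum, and let $\psi$ be its right derivative. After translating $\rho$ and the errors, the minimum is at $0$. The LASSO estimators are the minimizers of
$$\sum_{i=1}^n\rho(Y_i-\mathbf X_i^t\beta)+n\lambda\|\beta\|_1. \tag{2}$$
The expectile loss of Newey and Powell (1987) is $\rho(x)=|\tau-1_{x<0}|x^2$, and the quantile loss is $\rho(x)=|\tau-1_{x<0}||x|$. The level $\tau\in(0,1)$ is always fixed. We study the event
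$$\mathcal S_n=\{\text{for some }\lambda>0,\text{ some minimizer }\widehat\beta\text{ of (2) has }\operatorname{sgn}\widehat\beta=\operatorname{sgn}\beta^0\}.$$
Thus our negative results cover every data-driven choice of $\lambda$. Our positive results assert that a good $\lambda$ exists.

The errors are treated as fixed numbers. With $N\sim\mathcal N(0,1)$ and $r>0$, put
$$m(r)=\frac1n\sum_{i=1}^n\mathbb E[N\psi(\varepsilon_i+rN)],\qquad v(r)=\frac1n\sum_{i=1}^n\mathbb E[\psi^2(\varepsilon_i+rN)],\qquad q(r)=\frac{m^2(r)}{v(r)}\in(0,1].$$
In the following assumptions $B\ge1$ is a constant. Everything else, including $\rho$, may depend on $n$.

**(A1)** The $\mathbf X_i$ are i.i.d. $\mathcal N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/B,B]$, $n\le p\le n^B$, and $1\le p_0=o(n)$.

**(A2)** For all $x\in\mathbb R$ and $r>0$, $\ \psi(x+r)-\psi(x)\le B\sqrt{v(r)}<\infty$.

**(A3)** There is $r_0>0$ such that $\|\varepsilon\|_1+\|\beta^0\|_1\le n^Br_0$ and
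$$\sum_i[\psi(\varepsilon_i+r_0)-\psi(\varepsilon_i-r_0)]^2\le n^{-1}\sum_i\psi^2(\varepsilon_i).$$

Since $\mathbb P(|x+rN|>r)>0.3$, assumption (A2) holds for *every* error vector as soon as $\psi(x+r)-\psi(x)\le C\min\{\psi(r),-\psi(-r)\}$. This covers expectiles, quantiles, and the Huber loss with any cutoff.

Assumption (A3) is used only for negative results. One may take $r_0=\min_i|\varepsilon_i|/2$ for quantiles, and $r_0=c\|\psi(\varepsilon)\|_2/n$ for a Lipschitz $\psi$. Some such condition is needed. With zero errors and small $\lambda$, the quantile LASSO is basis pursuit, whose threshold is different (Donoho and Tanner, 2009).

Random errors independent of the design are handled by conditioning. For them we will use:

**(A4)** The errors are i.i.d. and independent of the design. Their law does not depend on $n$, has a bounded density, and satisfies $\mathbb E|\varepsilon_1|^\nu<\infty$ for some $\nu>0$.

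Under (A4), if $\|\beta^0\|_1$ is polynomial in $n$, the three losses above satisfy (A3) with probability tending to one, for a suitable $B$ and a Huber cutoff bounded away from zero.

Our starting point is Ciuperca (2018), who studies the adaptive LASSO expectile estimator and observes in simulations that its quantile counterpart needs more observations to find $\mathcal A$. Oracle theorems cannot establish such a comparison, because they give sufficient conditions without sharp constants. The same is true of the guarantees of Belloni and Chernozhukov (2011) and Fan, Fan and Barut (2014) for quantiles, Gu and Zou (2016) and Man et al. (2022) for expectiles, and Hermann and Holzmann (2020) for Huber-type losses. Degraux et al. (2016) study support stability under small noise for non-smooth losses.

The closest earlier result concerns least squares. Wainwright (2009) proved that the threshold is $2p_0\log(p-p_0)$ for $\Sigma=I$ and sufficiently large coefficients, and gave upper and lower bounds with different constants for general $\Sigma$. See also Dossal et al. (2012). We use his idea of solving the problem on $\mathcal A$ and then checking the other columns.

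Gaussian convolutions of the error law, as in $q(r)$, appear in risk formulas for proportional dimension (El Karoui et al., 2013; Donoho and Montanari, 2016; Thrampoulidis et al., 2018) and in message passing with sublinear sparsity (Takeuchi, 2024). We borrow the use of rotation invariance from El Karoui et al. Those formulas describe aggregate errors. The event $\mathcal S_n$ depends on the worst coordinate along the whole path. Our main tool, Lemma 4.3, controls that coordinate without smoothness of the loss or regularity of the errors.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $X$ is the design matrix and $X_j$ is its $j$-th column. The constants $c,C>0$ do not depend on $n$, and "w.h.p." means with probability tending to one. We write $\varphi,\Phi$ for the standard normal density and distribution function. Section 2 gives the general criterion, Section 3 compares expectiles and quantiles, and Section 4 contains the proofs.

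## 2. Case of a general convex loss

Let $s=\operatorname{sgn}\beta^0_{\mathcal A}$ and define
$$b=\Sigma_{\mathcal{AA}}^{-1}s,\qquad K=s^tb,\qquad \bar b_j=\max(1,|b_j|),\qquad a_j=\Sigma_{j\mathcal A}b\quad(j\notin\mathcal A).$$
Then $p_0/B\le K\le Bp_0$. The $a_j$ are the quantities in the irrepresentable condition of Zhao and Yu (2006).

Let $\xi\in\mathbb R^p$ be a centered Gaussian vector with independent blocks $\xi_{\mathcal A}$ and $\xi_{\mathcal A^c}$. Their covariances are $\Sigma_{\mathcal{AA}}^{-1}$ and $\Sigma_{\mathcal A^c\mathcal A^c}-\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal A\mathcal A^c}$. For $t,\alpha>0$, set
$$\Psi(t,\alpha;\xi)=\min\Big\{\min_{j\in\mathcal A}\frac1{\bar b_j}\Big(\frac{|\beta_j^0|}{t}-s_jb_j+\frac{s_j\xi_j}{\alpha}\Big),\ \min_{j\notin\mathcal A}\Big(1-\Big|a_j+\frac{\xi_j}{\alpha}\Big|\Big)\Big\}$$
and $M(t,\alpha)=\mathbb E\Psi(t,\alpha;\xi)$. The function $M$ involves neither the loss nor the errors. The *selection margin* is
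$$M_n=\sup_{r>0}M\big(r/\sqrt K,\ \alpha(r)\big),\qquad\text{where }\ \alpha(r)=\sqrt{nq(r)/K}.$$

**Theorem 2.1.** *Suppose that (A1) and (A2) hold.*

*(i) If $\liminf M_n>0$, then $\mathbb P(\mathcal S_n)\to1$.*

*(ii) If (A3) also holds and $\limsup M_n<0$, then $\mathbb P(\mathcal S_n)\to0$.*

The parameter $r$ is the prediction error caused by shrinkage. Shrinkage adds a Gaussian term $rN$ to each residual, and the loss uses a fraction $q(r)$ of the sample to detect that term. The theorem also holds along subsequences. It therefore applies to random errors when its hypotheses hold w.h.p., with $M_n$ bounded away from zero.

For independent covariates and equal magnitudes, the criterion becomes a formula for the sample size.

**Theorem 2.2.** *Suppose that (A1)–(A3) hold, $\Sigma=I$, and $|\beta^0_j|=R_n/\sqrt{p_0}$ on $\mathcal A$. Let $n/(2p_0\log p)\to\Delta\in(0,\infty)$ and $\log p_0/\log p\to\theta$. Define*
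$$\Delta_n^*=\inf_{0<r<R_n}\frac1{q(r)}\max\Big\{1,\frac{\theta r^2}{(R_n-r)^2}\Big\}. \tag{3}$$
*Then $\mathbb P(\mathcal S_n)\to1$ if $\Delta>\limsup\Delta^*_n$, and $\mathbb P(\mathcal S_n)\to0$ if $\Delta<\liminf\Delta^*_n$.*

**Remark 2.1.** 1) For least squares, (3) gives $\Delta_n^*=1+(1+\sqrt\theta)^2\|\varepsilon\|^2/(nR_n^2)$. The first term is Wainwright's threshold. The second is the exact recovery boundary of the Gaussian sequence model (see Butucea et al., 2018).

2) For the median, $q(r)=\frac2\pi\big(n^{-1}\sum_ie^{-\varepsilon_i^2/(2r^2)}\big)^2$. The error density at zero, which governs the classical theory, is replaced by a kernel estimate with bandwidth $r$.

Formula (3) can be optimized over the loss. For random errors, let $q^{\rm opt}(r)$ be the supremum of $\operatorname{Corr}^2(N,\psi(\varepsilon_1+rN))$ over nondecreasing functions $\psi$.

**Corollary 2.3.** *Take the design and coefficients of Theorem 2.2, with $R_n\to R\in(0,\infty)$ and errors satisfying (A4). Let $\psi$ be a fixed bounded, Lipschitz, strictly increasing function taking both signs. Then (A2) and (A3) hold w.h.p., and $\Delta_n^*$ converges in probability to a constant $\Delta^*(\psi)$. Over this class,*
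$$\inf_\psi\Delta^*(\psi)=\inf_{0<r<R}\frac1{q^{\rm opt}(r)}\max\Big\{1,\frac{\theta r^2}{(R-r)^2}\Big\}.$$
*For log-concave errors, $q^{\rm opt}(r)$ is $r^2$ times the Fisher information of $\varepsilon_1+rN$.*

The loss should therefore be fitted to a smoothed error law, with a bandwidth that depends on the signal. The quantity $q^{\rm opt}(r)/r^2$ is the antitonic information of Feng et al. (2024) for that law. Bean et al. (2013) found a related smoothing for estimation in proportional dimension.

## 3. Case of the expectile and quantile losses

Put $V_\tau=1+(2\tau-1)^2$. When $\max_j|a_j|<1$, define
$$\Gamma(\xi)=\max_{j\notin\mathcal A}\max\Big\{\frac{\xi_j}{1-a_j},\frac{-\xi_j}{1+a_j}\Big\},\qquad n_0=K\,(\mathbb E\Gamma(\xi))^2.$$
For $\Sigma=I$ we have $n_0\sim2p_0\log p$. Call a sample size $n_1$ *necessary* if $\limsup n/n_1<1$ implies $\mathbb P(\mathcal S_n)\to0$. Call it *sufficient* if $\liminf n/n_1>1$ implies $\mathbb P(\mathcal S_n)\to1$.

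We first take coefficients that do not shrink with $n$, as in Ciuperca (2018).

**Theorem 3.1.** *Suppose that (A1) and (A4) hold, $p_0\to\infty$, $\max_j|a_j|\le1-1/B$, $|\beta^0_j|\ge\bar b_j/B$ on $\mathcal A$, and $\|\beta^0\|_1\le n^B$.*

*(i) The size $n_0$ is necessary for every loss that satisfies (A2) and (A3) w.h.p. It is sufficient for the Huber loss with any cutoff $k\to\infty$ such that $k\le\sqrt{p_0}$.*

*(ii) The size $\pi n_0/2$ is necessary for the quantile loss of any level. It is sufficient for the median.*

*(iii) If $\nu>1$, the size $V_\tau n_0$ is sufficient for the expectile loss.*

**Remark 3.1.** 1) We have $V_\tau<\pi/2$ for $\tau\in[1/8,7/8]$. For these levels and $\nu>1$, the expectile LASSO needs strictly fewer observations than every quantile LASSO. This includes errors with infinite variance. It also includes Laplace errors, for which median regression is maximum likelihood.

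2) For $\tau=1/2$, parts (i) and (iii) give the exact least squares threshold for correlated designs under these assumptions.

For smaller coefficients, heavy tails do affect the expectile method, and the transition is no longer deterministic.

**Theorem 3.2.** *Consider the expectile loss with the design and coefficients of Theorem 2.2. Let the errors satisfy (A4), with $x^{\nu_0}\mathbb P(\pm\varepsilon_1>x)\to c_\pm$ as $x\to\infty$, where $0<\nu_0<2$ and $c_++c_->0$. If $R_n=n^{1/\nu_0-1/2}$, then*
$$\mathbb P(\mathcal S_n)\to\mathbb P\big(V_\tau+(1+\sqrt\theta)^2W<\Delta\big),$$
*where $W$ is the positive $\nu_0/2$-stable limit in law of $n^{-2/\nu_0}\sum_i\psi^2(\varepsilon_i)$.*

Finally, consider the adaptive LASSO of Zou (2006). Given a minimizer $\check\beta$ of (2), it uses the same loss with the penalty $n\lambda'\sum_j|\check\beta_j|^{-\gamma}|\beta_j|$. Variables with $\check\beta_j=0$ are excluded.

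**Theorem 3.3.** *Suppose that (A1) holds with $\Sigma=I$ and $p\ge n^{1+1/B}$, and that (A4) holds with $\nu=2$. Let $|\beta^0_j|\ge1/B$ on $\mathcal A$ and $n/(2p_0\log(p/n))\to\Delta\in(0,\infty)$.*

*(i) For the expectile loss, let $\Delta>V_\tau$ and let $\gamma$ be a large enough constant. W.h.p. there are $\lambda,\lambda'$ such that $\check\beta$ has $(1+o(1))p_0$ non-zero components and the adaptive LASSO estimator has the signs of $\beta^0$.*

*(ii) For the quantile loss of any level, let $k_n=o(n)$. W.h.p., for all $\lambda>0$, every minimizer $\check\beta$ with at most $k_n$ non-zero components retains at most $(2\Delta/\pi+o(1))p_0$ significant variables.*

Thus, for $V_\tau<\Delta<\pi/2$, the adaptive expectile method can find $\mathcal A$, while the adaptive quantile method with a sparse first step loses a positive fraction of $\mathcal A$. Part (ii) says nothing about initial fits with a number of variables of order $n$. Nor does it rule out recovery with capped weights, such as those of Ciuperca (2018), which let an excluded variable return.

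## 4. Proofs

We use Gaussian concentration, Sudakov's minoration, Bernstein's inequality and net arguments in their standard forms (Vershynin, 2018).

### 4.1. Auxiliary results

Write $X_{\mathcal A}=Z\Sigma_{\mathcal{AA}}^{1/2}$, where $Z$ has i.i.d. standard normal entries. For $j\notin\mathcal A$, write $X_j=X_{\mathcal A}\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal Aj}+G_j$. The matrix $G$ is independent of $Z$, and its rows are i.i.d. copies of $\xi_{\mathcal A^c}$. W.h.p.,
$$\|Z\|\le2\sqrt n,\qquad \max_j\|G_j\|\le C\sqrt n,\qquad \|G\|\le C\sqrt p.$$
Let $e=\Sigma_{\mathcal{AA}}^{-1/2}s/\sqrt K$, which is a unit vector, and let $d=p_0+\lceil2\log\log n\rceil$. Put
$$Q(y)=\sum_i\rho(y_i),\qquad F(h)=Q(\varepsilon-Zh)-Q(\varepsilon).$$
Then $\mathbb EF(h)=nL(\|h\|)$, where $L$ is convex with derivative $m\ge0$.

**Lemma 4.1.** *Let $r>0$, $v=v(r)$, $0<\delta\le1/2$, and $\operatorname{osc}(x)=\psi(x+\delta^{2/3}r)-\psi(x-\delta^{2/3}r)$. For real $x,y$, $u\in\partial\rho(x)$ and $u'\in\partial\rho(x+y)$,*
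$$|u-u'|\le C(1+|y|/r)\sqrt v, \tag{4}$$
$$(u-u')^2\le\operatorname{osc}^2(x)+Cv\,\delta^{-4/3}y^2/r^2, \tag{5}$$
$$\operatorname{osc}^2(x)\le Cv,\qquad \mathbb E\operatorname{osc}^2(x+rN)\le C\delta^{2/3}v. \tag{6}$$
*Moreover $\|\psi(\varepsilon)\|^2\le Cnv$, $v(r')\asymp v$ if $r'\asymp r$, and $v(r')/v=1+O(\delta^{1/3})$ if $|r'/r-1|\le\delta$.*

**Proof.** By (A2), the measure $d\psi$ gives mass at most $B\sqrt v$ to each interval $(x,x+r]$. This gives (4) and the first part of (6). If $|y|<\delta^{2/3}r$, then $|u-u'|\le\operatorname{osc}(x)$, and otherwise (4) applies. This gives (5). Next,
$$\mathbb E\operatorname{osc}(x+rN)\le\int C\delta^{2/3}\exp\big(-c(w-x)^2/r^2\big)\,d\psi(w)\le C\delta^{2/3}\sqrt v,$$
which completes (6). The last assertions follow from (4)–(6) by Minkowski's inequality. ∎

Let $\mathcal I\subset(0,\infty)$ be a deterministic interval whose endpoints have ratio at most $n^C$. The set $\{h:\|h\|\in\mathcal I\}$ has a subset $\mathcal N_\delta$ that approximates each of its points $h$ within $\delta\|h\|$, with $\log|\mathcal N_\delta|\le Cd\log(1/\delta)$.

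**Lemma 4.2.** *Let $\sqrt{d/n}\le\delta\to0$. W.h.p., for all $h$ with $r=\|h\|\in\mathcal I$:*

*(a) $\|\psi(\varepsilon-Zh)\|=(1+O(\delta^{1/3}))\sqrt{nv(r)}$.*

*(b) $\|u-\psi(\varepsilon-Zh)\|\le C\delta^{1/3}\sqrt{nv(r)}$ whenever $u\in\partial Q(\varepsilon-Zh+y)$ and $\|y\|\le10\delta r\sqrt n$.*

*(c) $\sup_{\|h'\|\le4r}|F(h')-nL(\|h'\|)|\le Cr\sqrt{ndv(r)}$.*

*(d) The empirical law of the coordinates of $Zh/r$ is within $o(1)$ of $\mathcal N(0,1)$ in the Wasserstein distance $W_1$. This holds uniformly over all $h\ne0$.*

**Proof.** Fix $h\in\mathcal N_\delta$ and write $v=v(\|h\|)$. By (4), $\psi(\varepsilon-Zh)=\bar\psi+\chi$, where $\bar\psi$ is deterministic, $\|\bar\psi\|^2\le nv$, and the $\chi_i$ are independent and centered with sub-Gaussian norm at most $C\sqrt v$. Apply the sub-Gaussian tail bound to $\bar\psi^t\chi$ and Bernstein's inequality to $\|\chi\|^2$. This gives (a) outside probability $C\exp(-cn\delta^{2/3})$.

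By (6) and Bernstein's inequality, $\sum_i\operatorname{osc}^2((\varepsilon-Zh)_i)\le C\delta^{2/3}nv$ outside the same probability. Since $d\log(1/\delta)=o(n\delta^{2/3})$, both bounds hold on the whole net. Summing (5) over the coordinates then gives (a) and (b) for all $h$.

For (c), fix $R\in\mathcal I$ and $v=v(R)$. Write
$$F(h)=-\psi(\varepsilon)^tZh+\sum_i\rho_i((Zh)_i),$$
where $\rho_i(0)=0$ and $|\rho_i'(y)|\le C(1+|y|/R)\sqrt v$. Outside probability $\exp(-d)$, we have $\|Z^t\psi(\varepsilon)\|\le C\sqrt{ndv}$. On the ball of radius $8R$, the increments of $\rho_i((Zh)_i)$ have sub-exponential norm at most $C\sqrt v\|h-h'\|$. Bernstein's inequality along successive $2^{-k}R$-nets bounds the centered sum by
$$CR\sqrt v\sum_{k\ge1}2^{-k}(\sqrt{nkd}+kd)\le CR\sqrt{ndv},$$
outside probability $C\exp(-d)\le C(\log n)^{-2}$. A union bound over $O(\log n)$ dyadic values of $R$ gives (c).

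For (d), the distance is an $n^{-1/2}$-Lipschitz function of $Zh/r$, and its mean tends to zero. Gaussian concentration and a net of the sphere conclude, since $p_0=o(n)$. ∎

The next lemma turns Euclidean control into control of a single coordinate. By convexity, a large derivative at one point forces large derivatives on a set of area at least a negative power of $n$. Rotation invariance shows that such a set is very unlikely to exist. We call a probability *negligible* if it is $O(n^{-k})$ for every $k$.

**Lemma 4.3.** *Let $z,g$ be independent $\mathcal N(0,I_n)$ vectors, and let $\Lambda:\mathbb R^n\to\mathbb R$ be a random convex function independent of them. Put*
$$z_\omega=z\cos\omega+g\sin\omega,\qquad g_\omega=g\cos\omega-z\sin\omega.$$
*Fix $R>0$, a constant $C_1$, and $1/\log n\le\delta\to0$. Let $v=v(R)$ and $u^0=\psi(\varepsilon+Rz)$, and let $\mathcal B$ be the ball with center $u^0$ and radius $C_1\delta^{1/3}\sqrt{nv}$.*

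*Outside an event of negligible probability, the following holds for all $y=\varepsilon+\varrho z_\omega$ with $|\varrho/R-1|\le2\delta$ and $|\omega|\le\delta$. If $\mathcal B$ contains $\psi(\varepsilon+Rz_{\omega'})$ for all $|\omega'|\le2\delta$, and contains $\partial\Lambda(y')$ for all $\|y'-y\|\le6R/\sqrt n$, then*
$$|g_\omega^tu-g^tu^0|\le\ell:=\delta^{1/8}\sqrt{nv\log n}\qquad\text{for all }u\in\partial\Lambda(y).$$

**Proof.** *A fixed point.* Fix $(\varrho,\omega)$ in the larger sector $|\varrho/R-1|\le3\delta$, $|\omega|\le2\delta$. A convex function is differentiable almost everywhere, so $U=\nabla\Lambda(\varepsilon+\varrho z_\omega)$ exists almost surely. Put $U^0=\psi(\varepsilon+Rz_\omega)$. Then
$$g_\omega^tU-g^tu^0=g_\omega^t(U-U^0)+(g_\omega-g)^t\psi(\varepsilon)+\sum_iT_i, \tag{7}$$
where $T_i=g_{\omega,i}(U_i^0-\psi(\varepsilon_i))-g_i(u^0_i-\psi(\varepsilon_i))$.

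The vector $g_\omega$ is independent of $(U,U^0)$. Hence the event that $\|U-U^0\|\le2C_1\delta^{1/3}\sqrt{nv}$ and the first term exceeds $\ell/4$ in absolute value has negligible probability. The second term is Gaussian with variance at most $C\delta^2nv$, so it exceeds $\ell/4$ with negligible probability.

The $T_i$ are independent and centered, with sub-exponential norm at most $C\sqrt v$. Also
$$T_i=(g_{\omega,i}-g_i)(U_i^0-\psi(\varepsilon_i))+g_i(U_i^0-u_i^0).$$
Use (4) for the first summand, and (5)–(6) with $x=\varepsilon_i+Rz_i$ for the second. This gives $\mathbb ET_i^2\le C\delta^{2/3}v$. After truncation at $\sqrt v\log^2n$, Bernstein's inequality shows that $|\sum_iT_i|>\ell/4$ has negligible probability.

*Most points.* Call the point $\varrho(\cos\omega,\sin\omega)$ *bad* if $U$ does not exist, or if $\|U-U^0\|\le2C_1\delta^{1/3}\sqrt{nv}$ and (7) exceeds $3\ell/4$ in absolute value. By Fubini's theorem and Markov's inequality, outside a negligible probability the bad points have area less than $R^2/n^4$. We may also assume $\|z\|,\|g\|\le2\sqrt n$, and then $\|u^0\|\le C\sqrt{nv}$ by (4).

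*All points.* Take $y,u$ as in the statement and choose a sign $\pm$. Consider the disc of radius $R/n^2$ centered at
$$\varrho(\cos\omega,\sin\omega)\pm(R/n)(-\sin\omega,\cos\omega).$$
It lies in the larger sector and contains a point that is not bad. Let $\omega'$ be the angle of that point, $y'$ the corresponding vector, and $U=\nabla\Lambda(y')$. Then $|\omega'-\omega|\le C/n$ and
$$y'-y=(R/n)(\pm g_\omega+w),\qquad\|w\|\le3/\sqrt n.$$
By hypothesis, $u$, $U$ and $\psi(\varepsilon+Rz_{\omega'})$ lie in $\mathcal B$. Therefore $|g_{\omega'}^tU-g^tu^0|\le3\ell/4$. Monotonicity of $\partial\Lambda$ gives $(U-u)^t(y'-y)\ge0$, so
$$\pm g_\omega^tu\le\pm g_\omega^tU+C\sqrt v\le\pm g_{\omega'}^tU+C\sqrt v\le\pm g^tu^0+\ell.\qquad∎$$

We record three properties of the margin.

**(M1)** $M(t,\alpha)$ is nondecreasing in $\alpha$. Indeed, it extends to an even concave function of $1/\alpha$.

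**(M2)** $M(t,\alpha)\le1-\mathbb E\|\xi_{\mathcal A^c}\|_\infty/\alpha\le1-c\sqrt{\log n}/\alpha$, by symmetry and Sudakov's minoration.

**(M3)** Multiplying $t$ and $\alpha$ by factors $1+O(\delta)$, with $\delta\to0$, changes $\Psi$ by $O(\delta(1+\|\xi\|_\infty/\alpha))$. Indeed $\Psi\le1$, so an index $j\in\mathcal A$ attaining the minimum satisfies $|\beta^0_j|/(t\bar b_j)\le2+\|\xi\|_\infty/\alpha$.

Call $(h,u,\mu)$ a *restricted solution* if
$$u\in\partial Q(\varepsilon-Zh),\qquad Z^tu=\mu e,\qquad\mu>0.$$
To it we associate $\lambda=\mu/(n\sqrt K)$ and the vector $\widehat\beta$ with $\widehat\beta_{\mathcal A}=\beta^0_{\mathcal A}+\Sigma_{\mathcal{AA}}^{-1/2}h$ and $\widehat\beta_{\mathcal A^c}=0$. By the optimality conditions for (2), $\mathcal S_n$ occurs exactly when some restricted solution satisfies
$$s_j\widehat\beta_j>0\quad(j\in\mathcal A),\qquad\big|a_j+\sqrt K\,G_j^tu/\mu\big|\le1\quad(j\notin\mathcal A). \tag{8}$$
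For $r=\|h\|>0$, put $t=r/\sqrt K$, $\widehat\alpha=\mu/\sqrt{Knv(r)}$ and
$$H=\min\Big\{\min_{j\in\mathcal A}\frac{s_j\widehat\beta_j}{t\bar b_j},\ \min_{j\notin\mathcal A}\big(1-|a_j+\sqrt K\,G_j^tu/\mu|\big)\Big\}.$$
Thus $H>0$ implies (8), and (8) implies $H\ge0$. Given a deterministic sequence $\kappa\to0$, call the solution *regular* if $r\in\mathcal I$ and $\sqrt{ndv(r)}\le\kappa\mu$.

**Proposition 4.4.** *W.h.p., uniformly over regular solutions,*
$$\alpha(r')\ge(1-o(1))\widehat\alpha\quad\text{for some }r'=(1+o(1))r, \tag{9}$$
$$H=M(t,\widehat\alpha)+o\big(1+\sqrt{\log n}/\widehat\alpha\big). \tag{10}$$

**Proof.** Enlarge $\kappa$ so that $\kappa\ge\max(1/\log n,\sqrt{d/n})$, and apply Lemma 4.2 with $\delta=\kappa^{1/5}$.

*Step 1: direction of $h$.* The vector $h$ minimizes $F(h')+\mu e^th'$. By Lemma 4.2(c), for $\|h'\|\le4r$,
$$nL(r)+\mu e^th\le nL(\|h'\|)+\mu e^th'+C\kappa\mu r.$$
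Taking $h'=-re$ gives
$$e^th\le-(1-C\kappa)r,\qquad\|h+re\|\le C\sqrt\kappa\,r. \tag{11}$$
Now take $h'=-r'e$ with $r'=(1+\sqrt\kappa)r$. Since $e^th\ge-r$ and $L$ is convex,
$$nm(r')\ge(1-C\sqrt\kappa)\mu. \tag{12}$$
As $v(r')\sim v(r)$, this proves (9).

*Step 2: individual coordinates.* Take a geometric grid in $\mathcal I$ of ratio $1+\delta$, and a grid point $R$ with $|r/R-1|\le\delta$. Put $z=Ze$ and $u^0=\psi(\varepsilon+Rz)$. For $j\in\mathcal A$, let $f_j$ be the projection on $e^\perp$ of the $j$-th column of $\Sigma_{\mathcal{AA}}^{-1/2}$. Then
$$\widehat\beta_j-\beta_j^0=f_j^th+(e^th)b_j/\sqrt K. \tag{13}$$
For each $j$, choose a vector $g$ and a subspace $V\subset\mathbb R^{p_0}$ as follows.

- If $j\in\mathcal A$ and $f_j\ne0$, take $g=Zf_j/\|f_j\|$ and $V=\{e,f_j\}^\perp$.
- If $j\notin\mathcal A$, take $g=G_j/\sqrt{\operatorname{Var}\xi_j}$ and $V=e^\perp$.

The function $\Lambda(y)=\inf_{x\in V}Q(y-Zx)$ is finite, convex and independent of $(z,g)$. By a union bound, the conclusion of Lemma 4.3 is available for all $j$ and all grid points simultaneously.

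Let $h_1$ be the projection of $h$ on $V^\perp$, and put $y=\varepsilon-Zh_1$. By (11), $y=\varepsilon+\varrho z_\omega$ with $(1-C\kappa)r\le\varrho=\|h_1\|\le r$ and $|\omega|\le C\sqrt\kappa$. Since $Z^tu$ is orthogonal to $V$, we have $u\in\partial\Lambda(y)$.

We check the hypothesis of Lemma 4.3. If $x\in V$ and $\|x\|=\delta r$, then $\|h_1+x\|\ge(1+\delta^2/3)r$. By Lemma 4.2(c), (12) and $\sqrt\kappa=o(\delta^2)$,
$$Q(y-Zx)-Q(y)\ge nm(r')(\delta^2/3-\sqrt\kappa)r-C\kappa\mu r\ge\delta^2\mu r/4.$$
Replace $y$ by any $y'$ with $\|y'-y\|\le6R/\sqrt n$. By (4), the left side changes by at most $Cr\sqrt{v(r)}\le C\kappa\mu r$, so it stays positive. By convexity, the infimum defining $\Lambda(y')$ is attained at some $x'$ with $\|x'\|<\delta r$. Therefore
$$\partial\Lambda(y')\subset\partial Q(y'-Zx'),\qquad\|y'-Zx'-(\varepsilon+Rz)\|\le10\delta R\sqrt n.$$
Also $\|Rz_{\omega'}-Rz\|\le10\delta R\sqrt n$ for $|\omega'|\le2\delta$. Lemma 4.2(b), at the point $-Re$, now gives the required hypothesis.

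In the first case, $g^tu=0$ and $z^tu=\mu$. Hence $g_\omega^tu=-\mu\sin\omega=\mu f_j^th/(\varrho\|f_j\|)$. In the second case, $\omega=0$. Lemma 4.3 therefore yields, uniformly in $j$,
$$f_j^th=\frac{\varrho}{\mu}\Big((Zf_j)^tu^0+o\big(\sqrt{nv(r)\log n}\big)\Big),\qquad G_j^tu=G_j^tu^0+o\big(\sqrt{nv(r)\log n}\big). \tag{14}$$
If $f_j=0$, the first relation is trivial, with $\varrho=r$.

*Step 3: the Gaussian margin.* Let $\bar u=u^0/\|u^0\|$, or any fixed unit vector if $u^0=0$. With an auxiliary standard normal $N'$, define
$$\xi_j^R=(Zf_j)^t\bar u+b_jN'/\sqrt K\quad(j\in\mathcal A),\qquad\xi_j^R=G_j^t\bar u\quad(j\notin\mathcal A).$$
The vector $\bar u$ depends only on $z$, and $f_j^tf_k=(\Sigma_{\mathcal{AA}}^{-1})_{jk}-b_jb_k/K$. So $\xi^R$ has the law of $\xi$. W.h.p., $\|\xi^R\|_\infty\le C\sqrt{\log n}$ at every grid point. Also $\|u^0\|\sim\sqrt{nv(r)}$ and $c/\kappa\le\widehat\alpha\le C\sqrt n$. Relations (11), (13) and (14) give
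$$H=\Psi(t,\widehat\alpha;\xi^R)+o\big(1+\sqrt{\log n}/\widehat\alpha\big).$$

For fixed $R$ and $\alpha$, Gaussian concentration gives
$$\big|\Psi(R/\sqrt K,\alpha;\xi^R)-M(R/\sqrt K,\alpha)\big|\le(\log n)^{1/4}/\alpha$$
outside probability $2\exp(-c\sqrt{\log n})$. Let $\alpha$ run through a geometric grid of ratio $1+\delta$ in $[1,C\sqrt n]$. There are $O(\log^4n)$ pairs $(R,\alpha)$, so a union bound and (M3) prove (10). ∎

### 4.2. Proofs of the results in Section 2

**Proof of Theorem 2.1.** *(i)* Choose $\eta>0$ and $r_*=r_{*,n}$ with $M(r_*/\sqrt K,\alpha(r_*))\ge\eta$. By (M2), $\alpha(r_*)\ge c\sqrt{\log n}$. With $\mu_*=nm(r_*)$, this implies
$$\sqrt{ndv(r_*)}\le\kappa_1\mu_*,\qquad\kappa_1=C\sqrt{d/(p_0\log n)}\to0.$$
Take $\mathcal I=[r_*,2r_*]$ and $\varrho=(1+\sqrt{\kappa_1})r_*$. For $x\perp e$ with $\|x\|=\kappa_1^{1/3}r_*$, Lemma 4.2(c) gives
$$F(-\varrho e+x)-F(-\varrho e)\ge\mu_*\big(\sqrt{\varrho^2+\|x\|^2}-\varrho\big)-C\kappa_1\mu_*r_*>0.$$
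So $F$ has a minimizer $h$ on the hyperplane $\{e^th=-\varrho\}$, and $\|h+r_*e\|=o(r_*)$.

By optimality, there are $u\in\partial Q(\varepsilon-Zh)$ and a real $\mu$ with $Z^tu=\mu e$. Then $h$ minimizes $F(h')+\mu e^th'$ over all $h'$. Comparison with $h'=-r_*e$ gives
$$\mu(\varrho-r_*)\ge F(h)-F(-r_*e)\ge\mu_*(\varrho-r_*)-C\kappa_1\mu_*r_*.$$
Hence $\mu\ge(1-o(1))\mu_*$. The triple $(h,u,\mu)$ is therefore a regular solution for $\kappa=C\kappa_1$, and $\widehat\alpha\ge(1-o(1))\alpha(r_*)$. By (10), (M1) and (M3), $H\ge\eta-o(1)>0$.

*(ii)* Suppose that a restricted solution satisfies (8). We show that w.h.p. every such solution is regular. Since $\sum_ja_j^2\le Cp_0$, the set $J=\{j\notin\mathcal A:|a_j|\le1\}$ has at least $p/2$ elements. By (8),
$$\max_{j\in J}|G_j^tu|\le2\mu/\sqrt K. \tag{15}$$
Also $u\ne0$, because $\mu>0$.

*Upper bound on $r$.* Let $y=\varepsilon-Zh$, and suppose $r>6\|\varepsilon\|_\infty$. By Lemma 4.2(d) and $\mathbb EN_+>1/3$, we have $\max_iy_i\ge r/6$ and $\min_iy_i\le-r/6$. All products $u_iy_i$ are nonnegative, and $\|u\|_\infty$ is attained at an extreme $y_i$. Thus $u^ty\ge\|u\|_\infty r/6$.

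On the other hand, $u^ty=u^t\varepsilon-\mu e^th$. Here $\mu\le2n\|u\|_\infty$, and $-\sqrt K\,e^th=\|\beta^0\|_1-\|\widehat\beta\|_1\le\|\beta^0\|_1$. In all cases, therefore,
$$r\le C(\|\varepsilon\|_1+n\|\beta^0\|_1)\le Cn^{B+1}r_0.$$

*Lower bound on $r$.* If $r\le r_0/n$, then $\|Zh\|_\infty<r_0$. By (A3), $\|u-\psi(\varepsilon)\|\le\|\psi(\varepsilon)\|/\sqrt n$, and in particular $\psi(\varepsilon)\neq0$. It follows that
$$\mu\le|(Ze)^t\psi(\varepsilon)|+2\|\psi(\varepsilon)\|=O_{\mathbb P}(\|\psi(\varepsilon)\|),$$
whereas w.h.p. $\max_{j\in J}|G_j^tu|\ge(c\sqrt{\log n}-C)\|\psi(\varepsilon)\|$. This contradicts (15). Hence $r\in\mathcal I=[r_0/n,Cn^{B+1}r_0]$.

*Lower bound on $\mu$.* Apply Lemma 4.2 with $\delta_0=\sqrt{d/n}$. By (a) and (b), $u/\|u\|$ lies within $C\delta_0^{1/3}$ of a set of unit vectors indexed by $\mathcal N_{\delta_0}$. This set depends only on $Z$ and has at most $\exp(Cn\delta_0)$ elements. Put $T^2=\log(1/\delta_0)/(4B)$ and
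$$f(w)=\Big(\sum_{j\in J}(|G_j^tw|-T)_+^2\Big)^{1/2}.$$
For a fixed unit vector $w$,
$$\mathbb Ef(w)\ge|J|^{-1/2}\sum_{j\in J}\mathbb E(|\xi_j|-T)_+\ge c\sqrt p\,\exp(-BT^2)=c\sqrt p\,\delta_0^{1/4}.$$
By Gaussian concentration, $f(w)$ exceeds half its mean outside probability $\exp(-cp\delta_0^{1/2})$. Since $p\ge n$, this holds w.h.p. on the whole finite set. The function $f$ is $C\sqrt p$-Lipschitz, so $f(u/\|u\|)>0$. By (15),
$$\mu\ge T\sqrt K\,\|u\|/2\ge c\sqrt{p_0\log(n/d)\,nv(r)}.$$
The solution is thus regular for $\kappa=C\sqrt{d/(p_0\log(n/d))}$. This sequence tends to zero, as one sees by separating $p_0\ge\log\log n$ from $p_0<\log\log n$.

*Conclusion.* Since $H\ge0$, (10) and (M2) force $\widehat\alpha\ge c\sqrt{\log n}$. Then (10) gives $M(t,\widehat\alpha)\ge-o(1)$. By (9), (M1) and (M3), $M_n\ge-o(1)$, which contradicts the hypothesis. ∎

**Proof of Theorem 2.2.** Here $K=p_0$, $b=s$ and $a_j=0$. Also $\theta\ge1/B$, since $p_0\asymp n/\log n$. Put
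$$y=\sqrt{2\log p}/\alpha(r)=(1+o(1))(\Delta q(r))^{-1/2}\ge c.$$
The $L^1$ asymptotics of Gaussian maxima give, uniformly in $r$,
$$M(r/\sqrt K,\alpha(r))=\min\{R_n/r-1-\sqrt\theta\,y,\ 1-y\}+o(y).$$
If $\Delta>\limsup\Delta_n^*$, a near-minimizer in (3) makes both entries at least a positive constant. Conversely, suppose $M_n\ge-o(1)$ along a subsequence. Then some $r$ satisfies $y\le1+o(1)$ and $R_n/r-1\ge(1-o(1))\sqrt\theta\,y$. This gives $\Delta_n^*\le\Delta+o(1)$. Both claims now follow from Theorem 2.1. ∎

**Proof of Corollary 2.3.** W.h.p., $\inf_rv(r)\ge c$. For small $r$, this follows from the law of large numbers and the Lipschitz property. For $r\ge r_1>0$, the variable $x+rN$ falls outside a fixed interval around the zero of $\psi$ with probability bounded below uniformly in $x$. Hence (A2) holds, and (A3) holds with $r_0=c/\sqrt n$.

The functions $m$ and $v$ are uniformly Lipschitz. They therefore converge uniformly on $[0,2R]$ to their population versions, and $\Delta_n^*$ converges as well.

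By truncation, smoothing and addition of a small multiple of $\arctan$, the bounded Lipschitz strictly increasing functions are dense among the nondecreasing functions in $L^2$ of the law of $\varepsilon_1+rN$. Centering such a function makes it take both signs, and turns the population value of $q(r)$ into the squared correlation. Exchanging the infima over $r$ and $\psi$ gives the formula.

Finally, let $f_r$ be the density of $\varepsilon_1+rN$. Then $\mathbb E[N\mid\varepsilon_1+rN=y]=-rf_r'(y)/f_r(y)$. For log-concave errors this function is nondecreasing, so it attains $q^{\rm opt}(r)$. ∎

### 4.3. Proofs of the results in Section 3

We begin with two computations. Shifting two independent standard normals $N_1,N_2$ by $x$ and using Jensen's inequality gives
$$\Phi(x)(1-\Phi(x))=\mathbb E\big[1_{N_1\le0<N_2}\exp(-x(N_1+N_2)-x^2)\big]\ge\tfrac14\exp(-x^2)=\tfrac\pi2\varphi^2(x). \tag{16}$$

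For the expectile loss, put $\sigma_n^2=\|\psi(\varepsilon)\|^2/n$ and $\bar\varepsilon=\|\varepsilon\|_1/n\le C\sigma_n$. We have $c\le\psi'\le2$, $\mathbb E[N\psi(N)]=1$ and $\mathbb E\psi^2(N)=V_\tau$. Since $\psi^2$ has a Lipschitz derivative, $|\psi^2(x+y)-\psi^2(x)-\psi^2(y)|\le C|xy|$. Therefore
$$cr\le m(r)\le2r,\qquad|m(r)-r|\le C\bar\varepsilon,\qquad|v(r)-V_\tau r^2-\sigma_n^2|\le Cr\bar\varepsilon. \tag{17}$$
Separating small and large values of $\sigma_n/r$, we get for every $\eta>0$
$$1/q(r)\le(1+\eta)V_\tau+C_\eta\sigma_n^2/r^2. \tag{18}$$

**Proof of Theorem 3.1.** The variable $\Gamma(\xi)$ has mean of order $\sqrt{\log n}$ and bounded variance. The minimum over $j\notin\mathcal A$ in $\Psi$ equals $1-\Gamma(\xi)/\alpha$ times a factor in $[1/B,2]$. The minimum over $j\in\mathcal A$ is at least $1/(Bt)-1-\|\xi\|_\infty/\alpha$. For fixed $\eta>0$, it follows that:

- if $n\sup_rq(r)\le(1-\eta)n_0$, then $\limsup M_n<0$;
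- if $nq(r)\ge(1+\eta)n_0$ for some $r=o(\sqrt K)$, then $\liminf M_n>0$.

*(i)* Necessity follows from $q\le1$. For the Huber loss, dominated convergence lets us choose $r=o(k)$ with $\mathbb E\min(\varepsilon_1^2,4k^2)=o(r^2)$. We have
$$|\psi(\varepsilon_i+rN)-rN|\le\min(|\varepsilon_i|,2k)+(r|N|-k)_+.$$
Hence $q(r)\to1$ in probability, and $r=o(\sqrt K)$.

*(ii)* Let $i$ be a uniform random index and $E=\{\varepsilon_i+rN<0\}$, and write $\mathbb P(E)=\Phi(x)$. Then $m(r)=-\mathbb E[N1_E]\le\varphi(x)$ and $v(r)\ge\Phi(x)(1-\Phi(x))$. By (16), $q(r)\le2/\pi$. For the median, the formula in Remark 2.1 gives $q(p_0^{1/4})\to2/\pi$ in probability.

*(iii)* We may assume $1<\nu\le2$, so that $\sigma_n^2=O_{\mathbb P}(n^{2/\nu-1})$. With $r^2=K/\log n$, (18) gives
$$n_0/q(r)\le(1+\eta)V_\tau n_0+C_\eta\sigma_n^2\log^2n=(1+\eta)V_\tau n_0+o_{\mathbb P}(n).$$
Since $\eta$ is arbitrary, the claim follows. ∎

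**Proof of Theorem 3.2.** The stable limit theorem gives $\sigma_n^2/R_n^2\to W$ in law, so $\sigma_n\to\infty$ in probability. For every $T>0$,
$$\bar\varepsilon\le T+C\sigma_n\big(n^{-1}\#\{i:|\varepsilon_i|>T\}\big)^{1/2}.$$
Hence $\bar\varepsilon=o_{\mathbb P}(\sigma_n)$. By (17),
$$\sup_r\big|q(r)-r^2/(V_\tau r^2+\sigma_n^2)\big|\to0\quad\text{in probability}.$$
For the approximating function, the infimum in (3) is attained at $r=R_n/(1+\sqrt\theta)$. Taking reciprocals in (3), we conclude that $\Delta_n^*\to V_\tau+(1+\sqrt\theta)^2W$ in law. The limit has no atoms, so Theorem 2.2, applied conditionally on the errors, gives the result. ∎

**Proof of Theorem 3.3.** *(i)* By (18), there are constants $r_*,\eta>0$ with $\Delta q(r_*)\ge1+3\eta$ w.h.p. The construction in the proof of Theorem 2.1(i) required only $\alpha(r_*)\ge c\sqrt{\log n}$. It gives a restricted solution, depending only on $(Z,\varepsilon)$, with
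$$\|h\|_\infty=o(1),\qquad\|u\|\asymp\sqrt n,\qquad(n\lambda/\|u\|)^2\ge(2+4\eta)\log(p/n).$$
In particular $\operatorname{sgn}\widehat\beta=\operatorname{sgn}\beta^0$.

Choose $\eta'\in(0,1)$ with $(1-\eta')^2(2+4\eta)\ge2+2\eta$. For $j\notin\mathcal A$, put $w_j=(|X_j^tu|-(1-\eta')n\lambda)_+$. Conditionally on $(Z,\varepsilon)$,
$$\mathbb E\|w\|^2\le Cnp(p/n)^{-1-\eta}.$$
So w.h.p. $\|w\|\le n^{1-c_1}$ for some $c_1\in(0,1/2)$.

Let $\check\beta$ minimize (2) at this $\lambda$, and put $D=\check\beta-\widehat\beta$. Strong convexity of $\rho$ and $X_{\mathcal A}^tu=n\lambda s$ give
$$c\|XD\|^2+\eta'n\lambda\|D_{\mathcal A^c}\|_1\le\|w\|\|D\|. \tag{19}$$
Thus $D$ belongs to the cone $\mathcal K=\{D:\|D_{\mathcal A^c}\|_1\le n^{(1-c_1)/2}\|D\|\}$.

Gordon's (1988) theorem states that, on a set of unit vectors of Gaussian width $\mathrm w$, we have $|\|XD\|-\sqrt n|\le\mathrm w+1+x$ with probability at least $1-2\exp(-x^2/2)$. The unit vectors of $\mathcal K$ have width at most $\sqrt{p_0}+Cn^{(1-c_1)/2}\sqrt{\log n}=o(\sqrt n)$. So $\|XD\|\sim\sqrt n\|D\|$ uniformly on $\mathcal K$, and (19) gives $\|D\|\le Cn^{-c_1}$.

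Put $\check u=\psi(Y-X\check\beta)$, so that $\|\check u-u\|\le Cn^{1/2-c_1}$. Each selected $j\notin\mathcal A$ satisfies $\eta'n\lambda\le w_j+|X_j^t(\check u-u)|$. Suppose there were $k=\lfloor n^{1-c_1}\rfloor$ such indices. Vectors supported on them lie in $\mathcal K$, so the corresponding submatrix has norm at most $2\sqrt n$. We would get $c\sqrt{kn}\le Cn^{1-c_1}$, which is false for large $n$. Hence $\check\beta$ selects $\mathcal A$ and $o(p_0)$ other variables, and the selected columns are linearly independent.

The adaptive weights are at most $C$ on $\mathcal A$ and at least $cn^{\gamma c_1}$ elsewhere. Take $\lambda'=1/n$, and let $\tilde\beta$ minimize the adaptive criterion among vectors supported on $\mathcal A$. Strong convexity gives
$$\|\tilde\beta-\beta^0\|\le Cn^{-1}\big(\|Z^t\psi(\varepsilon)\|+\sqrt{p_0}\big)=O_{\mathbb P}(\sqrt{p_0/n}),$$
so $\tilde\beta$ has the correct signs. Moreover $\max_j|X_j^t\psi(Y-X\tilde\beta)|=O_{\mathbb P}(n)$. For $\gamma>1/c_1$, this is smaller than every weight outside $\mathcal A$. Hence $\tilde\beta$ is the unique adaptive LASSO estimator.

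*(ii)* Let $u\in\partial Q(Y-X\check\beta)$ satisfy the optimality conditions. Almost surely, at most $k_n+p_0$ residuals vanish. Otherwise a non-zero subvector of $\varepsilon$ of length $k_n+p_0+1$ would lie in the span of $k_n+p_0$ independent Gaussian vectors. So $u$ is within $o(\sqrt n)$ of a vector $u'$ with $u'_i=\tau-1_{i\in E}$ for some index set $E$, and $\|u'\|\ge c\sqrt n$.

Write $|E|=n\Phi(x)$. For any vector $y$,
$$-\sum_{i\in E}y_i\le\sum_i(x-y_i)_+-|E|x.$$
Apply this to $y=Zf$ with $\|f\|=1$. Lemma 4.2(d) gives $\|Z^tu'\|\le n(\varphi(x)+o(1))$, and this bound is immediate if $|E|\in\{0,n\}$. Since $\|u'\|^2\ge n\Phi(x)(1-\Phi(x))$, (16) yields
$$\|X_{\mathcal A}^tu\|^2\le(2/\pi+o(1))\,n\|u\|^2. \tag{20}$$

Now fix $\eta\in(0,1)$, and put $T^2=2(1-\eta)\log(p/n)$ and $f(w)=\big(\sum_j(|X_j^tw|-T)_+^2\big)^{1/2}$. For a unit vector $w$, we have $\mathbb Ef^2(w)\ge n(p/n)^{\eta/2}$ and $\operatorname{Var}f(w)\le1$. Apply Gaussian concentration on a $1/p$-net of the unit sphere, which has at most $\exp(Cn\log n)$ points. Since $\|X\|\le C\sqrt p$, w.h.p. $f>0$ on the whole sphere. Hence $\|X^tu\|_\infty>T\|u\|$.

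Every selected variable satisfies $|X_j^tu|=n\lambda=\|X^tu\|_\infty$. By (20), at most $(2/\pi+o(1))n/T^2$ variables of $\mathcal A$ are selected. Letting $\eta\to0$ completes the proof. ∎
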